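\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{propo}[theorem]{Proposition}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\cI{\mathcal I}
\def\cA{\mathcal A}
\def\cL{\mathcal L}
\def\cP{\mathcal P}
\def\eps{\varepsilon}
\def\tr{{\rm tr}}
\def\dist{{\rm dist}}
\def\plog{{\rm polylog}}
\def\hPi{\widehat\Pi}
\def\hM{\widehat M}
\def\hP{\widehat P}
\def\hQ{\widehat Q}
\def\hA{\widehat A}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Disentangling Additive Decoders with Dependent Latent Variables\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An additive decoder generates an observation as a sum of $k$ nonlinear functions, each of its own block of latent variables. It is one of the few nonlinear models known to be identifiable without supervision when the latent variables are dependent. The existing theorems concern exact minimizers of a non-convex population loss on noiseless data. They leave open whether the blocks can be found efficiently.

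We show that they can, when the blocks are polynomial maps of bounded degree and dimension whose images span independent subspaces. Time and sample complexity are polynomial in $k$, the ambient dimension, the condition numbers and the inverse accuracy. The latent distribution is arbitrary, as long as each block has a bounded density given the others. Under an incoherence condition, every coordinate may also carry noise of an unknown, signal-dependent distribution. For analytic blocks we obtain the same guarantee in quasi-polynomial time. Without independent subspaces, separating the blocks is as hard as inverting injective one-way functions, even under the known conditions for identifiability.
\end{abstract}

\section{Introduction}

We work with the following model of data that is composed of parts. There are $k$ blocks of latent variables $Z=(Z_1,\dots,Z_k)$, each with values in the cube $\cI=[-1,1]^d$, and an unknown {\em additive decoder}
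\[
 f(z)\;=\;f_1(z_1)+\dots+f_k(z_k)\;\in\;\R^n .
\]
The law of $Z$ is unknown, and its blocks may be strongly dependent. We observe independent copies of a vector $Y\in\R^n$ whose coordinates are independent given $Z$, with $\E[Y\mid Z]=f(Z)$. The law of the noise is also unknown. Noise may be absent, or Gaussian with a different variance in each coordinate, or dependent on the signal, as with binary pixels and Poisson counts.

In a picture of $k$ objects, $Z_q$ describes the $q$-th object and $f_q$ renders it. To {\em disentangle} the data is to learn, for each $q$, a representation that retains $Z_q$ and ignores the other blocks. This is impossible for general nonlinear decoders, even with independent latent variables \cite{HP99,LBL19}. For additive decoders we ask two questions:
\begin{itemize}
\item Can the blocks be separated with time and samples polynomial in $k$?
\item Can they be separated at all when the noise is unknown and depends on the signal?
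\end{itemize}

The first question arises from the work of Lachapelle, Mahajan, Mitliagkas and Lacoste-Julien \cite{LMML23}. They call $f$ {\em sufficiently nonlinear} if the first and second derivatives of its blocks are linearly independent at every point. Under this condition and mild conditions on injectivity and support, they prove that every additive autoencoder with zero population loss is disentangled. Related theorems appear in \cite{BZS23,WBP24,BKL25}. These results give neither a sample bound nor a provable way to minimize the loss. Geometric methods \cite{PHBR20,ZMS21} factor the data manifold by comparing nearby samples. Here the manifold has dimension $kd$, so nearby samples typically appear only after exponentially many draws. To our knowledge, no guarantee polynomial in $k$ was available for nonlinear additive decoders with dependent latent variables.

The identifiability theorems above do not address the second question, because they need the data to lie on the image of $f$. Unknown noise can sometimes be deconvolved when it is additive and independent of the signal \cite{GLL22}, but this excludes binary and count data.

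We answer both questions under one further structural condition: the subspaces $V_q$ spanned by the blocks are linearly independent. For noisy data, their sum must also be incoherent. There are then linear maps $\Pi_q$ that extract the individual summands of $f$, and our algorithm recovers these maps. We also show that the structural condition cannot be dropped. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}\hline
Decoder & Noise & Guarantee\\\hline
Sufficiently nonlinear & none & identifiable \cite{LMML23}\\\hline
Sufficiently nonlinear & small, Gaussian & hard (Proposition~\ref{prop:hard})\\\hline
Independent spans, polynomial blocks & unknown & polynomial time (Theorem~\ref{thm:poly})\\\hline
Independent spans, analytic blocks & unknown & quasi-polynomial time (Theorem~\ref{thm:analytic})\\\hline
\end{tabular}
\caption{Disentangling additive decoders with dependent latent variables.}\label{tab}
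\end{table}

Our method rests on a linear description of the maps $\Pi_q$. On the span of the data, a matrix preserves every tangent space of the data manifold exactly when it is a linear combination of the $\Pi_q$. To test this property without nearby samples, we describe the tangent spaces globally, by polynomials computed from low-order moments. One difficulty is that the moment matrices need not have a spectral gap, since different blocks can nearly satisfy polynomial equations at different scales. We therefore use regularized quadratic forms and never decide which polynomials vanish.

The method needs only the moments of $f(Z)$, and no clean samples. Noise corrupts only those entries of a moment tensor that have a repeated index. We discard these entries and restore them by low-rank completion.

\section{Related Work}

With independent blocks, finding the subspaces $V_q$ is independent subspace analysis \cite{Car98}. Its methods rely on vanishing cross-cumulants, which dependence destroys. Polynomial decoders are studied in \cite{AMWB23}, which proves identifiability results, and in \cite{CLLZ23}, which gives algorithms for a known rotation-invariant latent distribution.

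Several of our tools are known. Gradients of vanishing polynomials serve as normal vectors in generalized PCA \cite{VMS05}. Approximately vanishing polynomials are computed in \cite{LLS13}, and are normalized by their gradients in \cite{KH20}. Lie PCA \cite{CMP23} finds symmetries as the kernel of a quadratic form built from tangent spaces. Splitting a space with a random element of a matrix algebra is standard \cite{MM11,GKS20}. For analytic blocks we use the contractive autoencoder loss \cite{RVM11,AB14}. The step of Lemma~\ref{lem:rigid} that compares coefficients of second derivatives follows \cite{LMML23}. Lemma~\ref{lem:tools}(iii) is a continuous analogue of bounds used for Markov random fields \cite{KM17}.

Our treatment of noise follows Jain and Oh \cite{JO14}. For finite mixtures of product distributions, they complete the second moment from its off-diagonal blocks and then fit the third moment by least squares on the recovered subspace. Higher orders are treated in \cite{SW15}. For the second moment we use trace minimization, with the dual certificate of \cite{SCPW12}.

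\subsection{Notation}

We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $e_i$ for the standard basis, and $Dg$ for the Jacobian of $g$. For a function $h$ of $z$, $\|h\|_\infty$ is the supremum of $\|h(z)\|$ over $\cI^k$. For a polynomial map $p$, $|p|$ is the Euclidean norm of its coefficients. Distances between matrices are Frobenius distances.

The condition number $\kappa\ge2$ and the degree $\ell$ are defined in the next section. The letter $C$ denotes constants that depend only on $(d,\ell)$ for polynomial blocks, and only on $(d,\kappa)$ for analytic blocks. We write $a\lesssim b$ or $a=O_*(b)$ if the norm of $a$ is at most $(n\kappa)^Cb$, using $\|\cdot\|_\infty$ for functions. The hidden factor never depends on the accuracy parameters $\eps,\eta,\tau$. We call $\eta$ {\em small} if $\eta\le(n\kappa)^{-C}$ for a large enough $C$. Running times count arithmetic operations.

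\section{Main results}

Let $V_q$ be the span of the differences $f_q(z)-f_q(z')$, and let $U_q\in\R^{n\times r_q}$ be an orthonormal basis of $V_q$. Then $f_q=\E f_q(Z_q)+U_qg_q$ for a map $g_q:\cI\to\R^{r_q}$, and the centered clean signal is
\[
 X\;\equiv\; f(Z)-\E f(Z)\;=\;\sum_{q}U_q\,g_q(Z_q).
\]
Let $r=\sum_qr_q$, let $P$ be the orthogonal projector onto $V=\sum_qV_q$, and let $\mu=\max_iP_{ii}$ be the coherence of $V$. We make the following assumptions.
\begin{itemize}
\item[(A1)] For each $q$, the conditional law of $Z_q$ given the other blocks has density at most $\kappa$.
\item[(A2)] The matrix $U=[U_1\cdots U_k]$ has rank $r$, and its singular values lie in $[1/\kappa,\kappa]$.
\item[(A3)] For each $q$, $\|g_q\|_\infty\le\kappa$, and $\|u^TDg_q\|_\infty\ge1/\kappa$ for all unit vectors $u$. At some point $z_q^0\in\cI$, the matrix with columns $\partial_ig_q$ $(i\le d)$ and $\partial_i\partial_jg_q$ $(i\le j\le d)$ has full column rank and least singular value at least $1/\kappa$.
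\item[(A4)] $(\E|Y_i|^j)^{1/j}\le\kappa j$ for all $i\le n$ and $j\ge1$.
\end{itemize}
Assumption (A1) allows supports that are disconnected or far from a product. Assumption (A3) fixes the scale and asks for sufficient nonlinearity at one point of each block.

We say that the blocks are {\em polynomial} if each $g_q$ has degree at most $\ell$. We say that they are {\em analytic} if $r_q\le\kappa$, each $g_q$ extends to a holomorphic map bounded by $\kappa$ on the complex $(1/\kappa)$-neighborhood of $\cI$, and $\|g_q(z)-g_q(z')\|\ge\|z-z'\|/\kappa$ on $\cI$.

Let $W_q$ be the $q$-th block of rows of the pseudo-inverse of $U$, and put $\Pi_q=U_qW_q$. This projector is the identity on $V_q$ and vanishes on $V^\perp$ and on every other $V_{q'}$. Let $\cA$ be the span of $\Pi_1,\dots,\Pi_k$, and let $\Theta_z$ be the orthogonal projector onto the range of $Df(z)$. Our first theorem describes $\cA$ through tangent spaces.

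\begin{theorem}\label{thm:structure}
Assume (A1)--(A3), with polynomial or analytic blocks. The quadratic form
\[
 Q_*(A)\;\equiv\;\E\|(I-\Theta_Z)A\,\Theta_Z\|_F^2+\|A-PAP\|_F^2
\]
on $\R^{n\times n}$ vanishes on $\cA$ and satisfies $Q_*(A)\gtrsim\dist(A,\cA)^2$.
\end{theorem}

Algorithm~\ref{alg:main} replaces $Q_*$ with a form that can be computed from moments of order at most $T$. It does not need to know $k$ or the dimensions $r_q$.

\begin{theorem}[Polynomial blocks]\label{thm:poly}
For all $d$ and $\ell$ there are constants $T$ and $C$ with the following property. Assume (A1)--(A4) with polynomial blocks. Assume also that $\mu\le1/T^2$, or that the data are known to be noiseless. For any $\eps\in(0,1/2)$, Algorithm~\ref{alg:main} uses $(n\kappa/\eps)^C$ samples and time. With probability at least $1-\eps$ it outputs $k$ matrices that satisfy, after reordering,
\[
 \|\hPi_q-\Pi_q\|\le\eps\qquad\text{for all } q\le k .
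\]
\end{theorem}

Since $k\le n$, this is polynomial in the number of blocks. The permitted coherence does not depend on $k$, $\kappa$ or $\eps$.

\begin{theorem}[Analytic blocks]\label{thm:analytic}
For fixed $d$ and $\kappa$, Theorem~\ref{thm:poly} holds for analytic blocks with $T=\plog(n/\eps)$ and with $\exp(\plog(n/\eps))$ samples and time.
\end{theorem}

The learned maps are linear, so they remain correct on combinations of latent values that never occur in the data.

\begin{coro}[Extrapolation and identifiability]\label{cor:ext}
On the event of either theorem, for all $z,z'\in\cI^k$ and all $q$,
\[
 \big\|\hPi_q\big(f(z)-f(z')\big)-\big(f_q(z_q)-f_q(z_q')\big)\big\|\;\le\;2k\kappa\eps .
\]
Moreover, among the models of Theorem~\ref{thm:poly} with $\mu\le1/T^2$ and any finite $\kappa$, the law of $Y$ determines $\{\Pi_1,\dots,\Pi_k\}$.
\end{coro}

We can also solve the training problem for additive autoencoders.

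\begin{coro}[Additive autoencoder]\label{cor:ae}
In the noiseless case of Theorem~\ref{thm:poly}, one can compute in time $(n\kappa/\eps)^C$ an additive decoder $\hat f$ of degree $\ell$ and an encoder $\hat z:\R^n\to\cI^k$ whose $q$-th block depends only on $\hPi_qx$. With probability at least $1-\eps$ over the training data, a new sample satisfies $\|\hat f(\hat z(Y))-Y\|\le\eps$ with probability at least $1-\eps$.
\end{coro}

Finally, the pointwise independence of derivatives assumed in \cite{LMML23} cannot take the place of (A2).

\begin{propo}[Hardness without (A2)]\label{prop:hard}
Let $F$ be an injective function on $\{0,1\}^m$ with a circuit of size ${\rm poly}(m)$. There is an efficiently samplable model with $d=1$, $k,n={\rm poly}(m)$, analytic blocks and Gaussian noise, such that:
\begin{itemize}
\item[(a)] (A1), (A3) and (A4) hold with constant $\kappa$, and $\mu\le1/k$;
\item[(b)] $Z$ has full support, $f$ is an embedding, and the $2k$ vectors $f_q',f_q''$ are linearly independent at every point;
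\item[(c)] $Y$ determines each $Z_q$ up to $o(1)$, simultaneously with probability $1-o(1)$.
\end{itemize}
Any algorithm that knows the model and, given $Y$, estimates all $f_q(Z_q)$ within $1/4$ with probability $1/2$ can be used to invert $F$ on a random input, with probability $1/2-o(1)$ and polynomial overhead.
\end{propo}

\section{Algorithm}

\begin{algorithm}[t]
\caption{Disentangling an additive decoder}\label{alg:main}
\begin{algorithmic}[1]
\STATE Input: samples of $Y$, and parameters $t$, $T=4t$, $\eta$, $\lambda$, $\tau$, $\gamma=\eps/(4n^3\kappa)$
\STATE Compute the centered empirical moment tensors $S_2,\dots,S_T$
\STATE Compute $\hP$ and $\hM_2,\dots,\hM_T$ by \eqref{eq:sdp} and \eqref{eq:ls}; for noiseless data use $\widetilde M=S_2$ and $\hM_j=S_j$
\STATE From these, compute an estimate $\hQ$ of the form \eqref{eq:Q} (polynomial blocks) or \eqref{eq:QR} (analytic blocks)
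\STATE Let $\widehat\cA$ be spanned by the eigenvectors of $\hQ$ with eigenvalue below $\eta^{1/40}$
\STATE Let $\hA$ be the orthogonal projection onto $\widehat\cA$ of a standard Gaussian $n\times n$ matrix
\STATE Cluster the eigenvalues of $\hA$, together with $0$, by linking those within distance $\gamma/3$
\STATE Output: the spectral projectors of $\hA$ for the clusters that do not contain $0$
\end{algorithmic}
\end{algorithm}

We now describe steps 3 and 4 and state their guarantees. Let $M_j=\E X^{\otimes j}$, so that $M_1=0$ and $M_j\in V^{\otimes j}$. Let $\cP_\Omega$ set to zero all entries of a tensor that have a repeated index. By conditional independence,
\[
 \cP_\Omega\big(\E(Y-\E Y)^{\otimes j}\big)=\cP_\Omega(M_j).
\]
To restore the other entries we first solve
\begin{equation}\label{eq:sdp}
 \widetilde M\in\arg\min\{\tr M:\ M\succeq0,\ \|\cP_\Omega(M-S_2)\|_F\le\tau\}.
\end{equation}
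Let $\widehat V$ be spanned by the eigenvectors of $\widetilde M$ with eigenvalue above $\sqrt\tau$, and let $\hP$ project onto it. Then set
\begin{equation}\label{eq:ls}
 \hM_j\in\arg\min\{\|\cP_\Omega(M-S_j)\|_F:\ M\in\widehat V^{\otimes j}\}.
\end{equation}

\begin{theorem}[Moment completion]\label{thm:complete}
Let $T\ge3$ and $\mu\le1/T^2$, and let $\sigma>0$ be the $r$-th eigenvalue of $M_2$. Suppose that $\|\cP_\Omega(S_j-M_j)\|_F\le\tau$ for $2\le j\le T$, where $\sqrt\tau\le\min(\sigma,1)/(240T\sqrt n)$. Then, with $\zeta=24\sqrt n\,\tau/\sigma$,
\[
 \|\hP-P\|\le\zeta\qquad\text{and}\qquad\|\hM_j-M_j\|_F\le4\tau+5j\zeta\|M_j\|_F .
\]
\end{theorem}

For polynomial blocks, put $s=(d+1)\ell^d$, $t=s\binom{\ell+d}{d}$ and $\lambda=\eta^{2t}$. On polynomials $p:\R^n\to\R$ of degree at most $t$, define the positive definite form
\[
 a(p)=\eta^{-2}\,\E\,p(X)^2+\E\|\nabla p(X)\|^2+\lambda|p|^2 ,
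\]
and let $\{p_\alpha\}$ be an $a$-orthonormal basis. These polynomials nearly vanish on the data, so their gradients are nearly normal to it. On polynomial vector fields $v:\R^n\to\R^n$ of degree at most $t$, define
\[
 b(v)=\eta^{-2}\sum_\alpha\E\ip{\nabla p_\alpha(X)}{v(X)}^2+\E\|v(X)\|^2+\lambda|v|^2 ,
\]
and let $\{v_\beta\}$ be a $b$-orthonormal basis. These fields are nearly tangent. Finally, put
\begin{equation}\label{eq:Q}
 Q(A)=\sum_{\alpha,\beta}\E\ip{\nabla p_\alpha(X)}{A\,v_\beta(X)}^2+\|A-PAP\|_F^2 .
\end{equation}
This form depends only on $P$ and the moments of $X$ of order at most $4t$, and not on the choice of bases.

\begin{theorem}\label{thm:form}
Assume (A1)--(A3) with polynomial blocks, and let $\eta$ be small. Let $\|A\|_F=1$. Then $\dist(A,\cA)\lesssim Q(A)^{1/2}+\eta$. If $A\in\cA$, then $Q(A)\lesssim\eta^2$.
\end{theorem}

Analytic blocks need not satisfy any polynomial equation, so the degree must grow with the accuracy. A sum over a whole basis would then lose too much. Instead we fit one polynomial map $R:\R^n\to\R^n$ of degree at most $t$, by minimizing the quadratic loss
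\[
 \cL(R)=\E\|DR(X)\|_F^2+\eta^{-2}\,\E\|R(X)-X\|^2+\lambda|R|^2 .
\]
We then use its Jacobian in place of the tangent projector:
\begin{equation}\label{eq:QR}
 Q_R(A)=\E\,\tr\big(A^T(I-DR(X))\,A\,DR(X)\big)+\|A-PAP\|_F^2 .
\end{equation}

\begin{theorem}\label{thm:cae}
Assume (A1)--(A3) with analytic blocks, and let $\eta$ be small. There are $t=\plog(n/\eta)$ and $\lambda=\exp(-\plog(n/\eta))$, depending only on $d,\kappa,n,\eta$, such that $\min\cL\le kd+\eta$. Every $R$ with $\cL(R)\le kd+2\eta$ satisfies
\[
 \E\|DR(X)-\Theta_Z\|_F^2\lesssim\eta^{1/10}.
\]
\end{theorem}

\section{Applications in Object-Centric Learning}

Objects in a scene are rarely independent, and (A1) asks very little of their joint law. Take any random vector in $[-1+\delta,1-\delta]^{kd}$, even one whose blocks are all equal. Add independent uniform jitter from $[-\delta,\delta]$ to each coordinate. The conditional densities are then at most $(2\delta)^{-d}$, so Theorem~\ref{thm:poly} runs in time polynomial in $1/\delta$.

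Assumption (A2) holds if the objects occupy disjoint sets of pixels. It still holds if the picture then passes through an unknown well-conditioned linear map, after which every pixel may depend on every object. It also holds for subspaces in general position. If the $V_q$ are independent and uniformly random and $n\ge C(r+\log n)$, then standard Gaussian concentration gives both (A2) and $\mu\le1/T^2$ with high probability. For polynomial blocks, $n=O(k)$ noisy coordinates therefore suffice. This is within a constant factor of the bound $n\ge kd(d+3)/2$ that sufficient nonlinearity already forces. On the other hand, (A2) excludes identical objects that roam over the same pixels.

An additive decoder can render unseen combinations of objects \cite{LMML23}, but a trained encoder need not parse them. A consistency loss is added for this purpose in \cite{WBP24}. By Corollary~\ref{cor:ext}, our maps $\hPi_q$ separate every clean scene in $f(\cI^k)$. This holds even in the example above with equal blocks, where the training support has exponentially small relative volume.

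\section{Conclusion}

We gave a polynomial-time algorithm that separates the blocks of a polynomial additive decoder with independent spans. It needs no model for the latent distribution or for the noise.

The result has several limits. The exponent is a large function of $d$ and $\ell$, and we have not tried to reduce it. For analytic blocks our bound is only quasi-polynomial, and we do not know whether polynomial time is possible. Piecewise linear decoders are not covered. With noise we recover the maps $\Pi_q$ but not the law of $Z$, which binary observations cannot determine. Lastly, Proposition~\ref{prop:hard} concerns separating a given observation. It leaves open whether the decoder itself can be learned efficiently when the spans overlap.

\appendix
\section*{Appendix}
\section{Proofs}

In Sections A.1--A.5 we take $f$ to be centered, so that $X=f(Z)$ and $W_qf(z)=g_q(z_q)$. Note that $\|W_q\|\le\kappa$ and $r_q\le C$.

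\subsection{Proof of Theorem~\ref{thm:complete}}

Let $N=I-P$, and let $G$ be the entrywise square of $N$. Since $\sum_lP_{il}^2=P_{ii}$, each row of $G-I$ has absolute sum at most $3\mu\le1/3$. Hence $G\succeq\frac23I$, and $y=G^{-1}\mathbf 1$ has entries in $[1/2,3/2]$. The matrix $\Psi=N\,{\rm diag}(y)N$ has unit diagonal and satisfies $\frac12N\preceq\Psi\preceq\frac32N$.

Write $\widetilde M-M_2=\Lambda+E$, with $\Lambda$ diagonal and $E$ zero on the diagonal. As $M_2$ is feasible for \eqref{eq:sdp}, we have $\tr\Lambda\le0$ and $\|E\|_F\le2\tau$. Using $NM_2=0$,
\[
 \tfrac12\|N\widetilde MN\|_F\le\tfrac12\tr(N\widetilde MN)\le\ip{\Psi}{\widetilde M}=\tr\Lambda+\ip{\Psi}{E}\le3\sqrt n\,\tau .
\]
Thus $\|N\Lambda N\|_F\le8\sqrt n\,\tau$. The square of the left side is the form $G$ evaluated at the diagonal of $\Lambda$, so $\|\Lambda\|_F\le10\sqrt n\,\tau$. This gives $\|\widetilde M-M_2\|_F\le12\sqrt n\,\tau$. By Weyl's inequality $\dim\widehat V=r$ and $\|(I-\hP)M_2\|\le24\sqrt n\,\tau$, which gives $\|\hP-P\|\le\zeta$. The hypothesis on $\tau$ also gives $T\zeta\le1/10$.

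If $B\in V\otimes V$, then $B_{ii}^2=\ip{Pe_i}{Be_i}^2\le\mu\|Be_i\|^2$. So the diagonal carries at most a fraction $\mu$ of $\|B\|_F^2$. Applying this to the two-dimensional slices of $M\in V^{\otimes j}$ gives
\[
 \|\cP_\Omega M\|_F^2\ge\Big(1-\tbinom j2\mu\Big)\|M\|_F^2\ge\tfrac12\|M\|_F^2 .
\]
Since $\|\hP^{\otimes j}-P^{\otimes j}\|\le j\zeta\le1/10$, we get $\|\cP_\Omega M\|_F\ge\frac12\|M\|_F$ on $\widehat V^{\otimes j}$. The tensor $M'=\hP^{\otimes j}M_j$ is within $j\zeta\|M_j\|_F$ of $M_j$. Its residual in \eqref{eq:ls} is at most $\tau+j\zeta\|M_j\|_F$, and hence so is that of $\hM_j$. Therefore $\|\hM_j-M'\|_F\le4(\tau+j\zeta\|M_j\|_F)$, and the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:structure}}

We use two classical inequalities for a polynomial $h$ of degree $\Delta$. Markov's inequality states that $\|\partial_ih\|_\infty\le\Delta^2\|h\|_\infty$. The Remez inequality \cite{BG73} states that for $h$ on $\cI$ and measurable $S\subseteq\cI$,
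\[
 \sup_{\cI}|h|\le\big(4d\,{\rm vol}(\cI)/{\rm vol}(S)\big)^\Delta\sup_S|h| .
\]

\begin{lemma}\label{lem:tools}
Let $h,h'$ be polynomials on $\cI^k$ of degree at most $C$. Then
\begin{itemize}
\item[(i)] $\|\nabla h\|_\infty\lesssim\|h\|_\infty$;
\item[(ii)] $\|h\|_\infty\|h'\|_\infty\lesssim\|hh'\|_\infty$, if $h$ depends on only one block;
\item[(iii)] $\|h\|_\infty^2\lesssim\E\,h(Z)^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) is Markov's inequality. For (ii), fix the other blocks at a maximizer of $|h'|$. This leaves two polynomials of bounded degree in $d$ variables. The norm of their product is positive and continuous on the compact product of two unit spheres, so it is at least $1/C$ there.

For (iii), condition on all blocks except $Z_q$, and let $m^2$ be the conditional mean of $h^2$. The set $\{z_q:|h|\le2m\}$ has conditional probability at least $3/4$, so its volume is at least $3/(4\kappa)$. The two classical inequalities give
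\begin{equation}\label{eq:oneblock}
 \sup_{z_q}\|\nabla_{z_q}h\|^2\lesssim\E\big[h(Z)^2\mid (Z_{q'})_{q'\ne q}\big].
\end{equation}
Taking expectations and iterating, $\E(\partial^\alpha h(Z))^2\lesssim\E h(Z)^2$ for every multi-index $\alpha$. Now take expectations in Taylor's formula $h(z)=\sum_\alpha\partial^\alpha h(Z)(z-Z)^\alpha/\alpha!$, which has at most $(kd+1)^C$ terms.
\end{proof}

Next we fix tangent and normal vectors for each block, omitting the index $q$ where possible. Rotate $U_q$ so that the range of $Dg(z^0)$ is spanned by $e_1,\dots,e_d$. Let $H(z)$ consist of the first $d$ rows of $Dg(z)$, and let $J=\det H$. By (A3), $|J(z^0)|\ge\kappa^{-d}$. For $i\le d<j\le r_q$, put
\[
 \xi_i=Dg\;{\rm adj}(H)\,e_i,\qquad \nu_j=Je_j-\sum_{i\le d}(\xi_i)_j\,e_i .
\]
The first $d$ coordinates of $\xi_i$ are those of $Je_i$, so $\ip{\nu_j}{\xi_i}=0$. Also $[\xi_1\cdots\xi_d]H=J\,Dg$, and therefore $\nu_j^TDg=0$. Comparing coordinates shows that every $w\in\R^{r_q}$ satisfies
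\begin{align}
 Jw&=\sum_{i\le d}w_i\,\xi_i+\sum_{j>d}\ip{\nu_j}{w}\,e_j, \label{eq:id1}\\
 Jw&=\sum_{j>d}w_j\,\nu_j+\sum_{i\le d}\ip{\xi_i}{w}\,e_i. \label{eq:id2}
\end{align}

\begin{lemma}\label{lem:rigid}
Let $K\in\R^{r_q\times r_{q'}}$ have $\|K\|_F=1$, with $\tr K=0$ if $q=q'$. Then
\[
 \max_j\,\E\|\nu_{qj}(Z_q)^TK\,Dg_{q'}(Z_{q'})\|^2\gtrsim1 .
\]
Moreover, the $r$-th eigenvalue $\sigma$ of $M_2$ satisfies $\sigma\gtrsim1$.
\end{lemma}
\begin{proof}
Suppose first that the blocks are polynomial. By Lemma~\ref{lem:tools}(iii) it suffices to show that $\rho=\max_j\|\nu_{qj}^TKDg_{q'}\|_\infty\gtrsim1$. We may assume $\rho\le1$. Write $g=g_q$. Let $\mathcal B$ be the intersection of $\cI$ with a ball of radius $\gtrsim1$ around $z_q^0$, on which $|J|\gtrsim1$ and the matrix in (A3) has least singular value at least $1/(2\kappa)$.

Let $w(z)$ be a polynomial vector of bounded degree with $w=O_*(1)$ and $\ip{\nu_j}{w}=O_*(\rho)$ for all $j$. Dividing \eqref{eq:id1} by $J$ gives
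\begin{equation}\label{eq:local}
 w=Dg\,c+\omega\qquad\text{on }\mathcal B .
\end{equation}
Here $c$ is smooth and $O_*(1)$. By Lemma~\ref{lem:tools}(i), both $\omega$ and $D\omega$ are $O_*(\rho)$ on $\mathcal B$.

{\em Case $q\ne q'$.} The variables $z_q$ and $z_{q'}$ range independently over the cube, so (A3) gives $\nu_j^TK=O_*(\rho)$. Apply \eqref{eq:local} to a column $w$ of $K$, and differentiate in the first variable:
\[
 0=\sum_ic_i\,\partial_1\partial_ig+Dg\,\partial_1c+O_*(\rho).
\]
The singular value bound gives $c=O_*(\rho)$, so $w=O_*(\rho)$. Hence $1=\|K\|_F\lesssim\rho$.

{\em Case $q=q'$.} Apply \eqref{eq:local} to $w=K\partial_ig$, to get $K\partial_ig=\sum_hc_{hi}\,\partial_hg+\omega_i$. For $i\ne l$, differentiate the $i$-th equation in $z_l$ and the $l$-th in $z_i$, and subtract. This shows that
\[
 \sum_hc_{hi}\,\partial_h\partial_lg-\sum_hc_{hl}\,\partial_h\partial_ig
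\]
is within $O_*(\rho)$ of the range of $Dg$. The coefficient of $\partial_l^2g$ is $c_{li}$, and that of $\partial_i\partial_lg$ is $c_{ii}-c_{ll}$. Both must be $O_*(\rho)$. With $\theta=c_{11}$, we obtain $(K-\theta(z)I)Dg(z)=O_*(\rho)$ on $\mathcal B$. For $d=1$ this is immediate from \eqref{eq:local}.

It follows that $\det(K-\theta(z)I)=O_*(\rho)$. So $\theta(z)$ lies within $O_*(\rho^{1/r_q})$ of one of the $r_q$ eigenvalues of $K$. As $\theta(\mathcal B)$ is an interval, its length is $O_*(\rho^{1/r_q})$. Thus $(K-\theta_0I)Dg=O_*(\rho^{1/r_q})$ on $\mathcal B$ for a constant $\theta_0$. The Remez inequality extends this bound to $\cI$. Applying (A3) to each row gives $\|K-\theta_0I\|_F\lesssim\rho^{1/r_q}$. The left side is at least $1$ because $K$ is traceless, so $\rho\gtrsim1$.

To bound $\sigma$, let $u\in V$ be a unit vector. By (A2), $\|U_q^Tu\|\gtrsim1$ for some $q$. Apply \eqref{eq:oneblock} to $h=\ip uf$ and use (A3).

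Now let the blocks be analytic, with $d$ and $\kappa$ fixed. Suppose that the maximum in the lemma tends to zero along a sequence of models. By Montel's theorem we may assume that the dimensions are constant, that $K$ and the points $z^0$ converge, and that $g_q,g_{q'}$ converge with their derivatives near $\cI$. The limits satisfy (A3). The one or two blocks involved have joint density at most $\kappa^2$. So each limit function $\nu_{qj}^TKDg_{q'}$ vanishes on a set of positive volume, and hence everywhere. The argument above, with $\rho=0$ and the identity theorem in place of the Remez inequality, gives a contradiction.

The same compactness argument shows that the variance of $\ip{u'}{g_q}$ is at least $1/C$, for all unit vectors $u'$ and all laws of density at most $\kappa$. Conditioning on the other blocks then gives $\sigma\gtrsim1$.
\end{proof}

For a matrix $A$, put $A_{qq'}=W_qAU_{q'}$, so that $PAP=\sum_{q,q'}U_qA_{qq'}W_{q'}$. Apply Lemma~\ref{lem:rigid}, after scaling, to $A_{qq'}$ for $q\ne q'$ and to the traceless part of $A_{qq}$. Since $\nu_{qj}^TDg_q=0$, we obtain
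\begin{equation}\label{eq:dist}
 \dist(A,\cA)^2\lesssim\|A-PAP\|_F^2+\max_{q,q',j}\E\|\nu_{qj}^TA_{qq'}Dg_{q'}\|^2 .
\end{equation}
We have $\nu_{qj}^TW_q\Theta_z=0$ and $\Theta_zU_{q'}Dg_{q'}=U_{q'}Dg_{q'}$. So the last term is unchanged if $A$ is replaced by $(I-\Theta_Z)A\Theta_Z$, and the right side is $\lesssim Q_*(A)$. Conversely, $\Pi_q=P\Pi_qP$, and $\Pi_q$ maps each column of $Df$ to itself or to zero. Hence $Q_*$ vanishes on $\cA$. \qed

\subsection{Proof of Theorem~\ref{thm:form}}

The exact equations of a block may have very small gradients on its image. The next lemma replaces them with approximate equations whose gradients are well conditioned.

\begin{lemma}\label{lem:eqs}
Fix a polynomial block $g$ and a small $\eta$. On $\R^{r_q}$ there are polynomials $\phi_j$ $(j>d)$ and polynomial vector fields $\psi_i$ $(i\le d)$, of degree at most $t$ and coefficient norm $O_*(\eta^{-t})$, such that
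\begin{gather}
 \phi_j\circ g=O_*(\eta),\qquad \nabla\phi_j\circ g=O_*(1),\qquad \psi_i\circ g=O_*(1),\notag\\
 J\,(\nabla\phi_j\circ g)=B_j\,\nu_j+O_*(\eta),\qquad J\,(\psi_i\circ g)=B\,\xi_i+O_*(\eta).\label{eq:approx}
\end{gather}
Here $B_j$ and $B$ are polynomials on $\cI$ of bounded degree, whose norms are both $\gtrsim1$ and $\lesssim1$.
\end{lemma}
\begin{proof}
Fix $j>d$. Our choice of $s$ gives $\binom{s+d+1}{d+1}>\ell^d\binom{s+d}{d}\ge\binom{s\ell+d}{d}$. By counting dimensions, some nonzero polynomial $F$ of degree at most $s$ in the variables $y_1,\dots,y_d,y_j$ has $F\circ g=0$. Let
\[
 m_l=\max_{|\alpha|=l}\|(\partial^\alpha F)\circ g\|_\infty,\qquad 0\le l\le s,
\]
and choose $l$ to maximize $m_l\eta^l$. Since $m_0=0$ and some derivative of $F$ is a nonzero constant, we have $l\ge1$ and $m_l>0$. Also $m_{l-1}\le\eta m_l$, and $m_{l'}\le\eta^{-s}m_l$ for all $l'$.

Let $\alpha$ attain $m_l$, lower one of its entries by one to get $\alpha'$, and set $\phi_j=\partial^{\alpha'}F/m_l$. Then $\|\phi_j\circ g\|_\infty\le\eta$ and $\max_i\|\partial_i\phi_j\circ g\|_\infty=1$. All derivatives of $\phi_j$ at $g(z^0)$ are at most $\eta^{-s}$ in absolute value. Taylor's formula gives $|\phi_j|\lesssim\eta^{-s}$.

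Put $B_j=\partial_j\phi_j\circ g$. By the chain rule and Lemma~\ref{lem:tools}(i), $Dg^T(\nabla\phi_j\circ g)=O_*(\eta)$. Hence $\ip{\xi_i}{\nabla\phi_j\circ g}=O_*(\eta)$, and \eqref{eq:id2} gives the first relation in \eqref{eq:approx}. The left side of that relation has norm $\gtrsim1$ by Lemma~\ref{lem:tools}(ii). As $\eta$ is small, $\|B_j\|_\infty\gtrsim1$. The same lemma then bounds $B=\prod_jB_j$ from below.

Finally, with $j,j'$ ranging over $d+1,\dots,r_q$, define
\[
 \psi_i=\Big(\prod_j\partial_j\phi_j\Big)e_i-\sum_j\partial_i\phi_j\Big(\prod_{j'\ne j}\partial_{j'}\phi_{j'}\Big)e_j .
\]
The bounds on its degree and size follow from $r_qs\le t$. The $i$-th coordinate of the first relation reads $J(\partial_i\phi_j\circ g)=-B_j(\xi_i)_j+O_*(\eta)$. Substituting this gives the second relation.
\end{proof}

Lift these objects to $\R^n$ by $p_{qj}(x)=\phi_{qj}(W_qx)$ and $v_{qi}(x)=U_q\psi_{qi}(W_qx)$. Then $a(p_{qj})\lesssim1$. Below, functions of $x$ are evaluated at $x=f(z)$, so they are polynomials of bounded degree in $z$. By Lemma~\ref{lem:tools}(ii), we may cancel a factor $J_q$, $B_{qj}$ or $B_q$ from an $O_*$ bound on such a polynomial. Expanding in the orthonormal bases and using Cauchy--Schwarz, all $p$ and $v$ satisfy
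\begin{equation}\label{eq:cs}
 \E\ip{\nabla p}{v}^2\le\eta^2a(p)\,b(v),\qquad \E\ip{\nabla p}{Av}^2\le a(p)\,b(v)\,Q(A).
\end{equation}
Both bases have $O_*(1)$ elements.

Since $a(p_\alpha)=1$, Lemma~\ref{lem:tools}(iii) gives $p_\alpha=O_*(\eta)$ and $\nabla p_\alpha=O_*(1)$. Differentiating $p_\alpha\circ f$ in $z_q$ gives
\begin{equation}\label{eq:normal}
 \ip{\nabla p_\alpha}{U_q\xi_{qi}}=O_*(\eta).
\end{equation}
By \eqref{eq:approx}, $J_q\ip{\nabla p_\alpha}{v_{qi}}=O_*(\eta)$. Cancelling $J_q$ shows that $b(v_{qi})\lesssim1$.

{\em Upper bound on $\cA$.} Fix $q$ and $\beta$, and let $w=W_qv_\beta$. Since $b(v_\beta)=1$, Lemma~\ref{lem:tools}(iii) gives $w=O_*(1)$. The same lemma and \eqref{eq:cs} give
\[
 \ip{\nabla\phi_{qj}\circ g_q}{w}=\ip{\nabla p_{qj}}{v_\beta}=O_*(\eta).
\]
Multiply by $J_q$, use \eqref{eq:approx} and cancel $B_{qj}$, to get $\ip{\nu_{qj}}{w}=O_*(\eta)$. Now \eqref{eq:id1} and \eqref{eq:normal} give
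\[
 J_q\ip{\nabla p_\alpha}{\Pi_qv_\beta}=\sum_{i\le d}w_i\ip{\nabla p_\alpha}{U_q\xi_{qi}}+O_*(\eta)=O_*(\eta).
\]
Cancelling $J_q$ and summing over $\alpha,\beta$ yields $Q(\Pi_q)\lesssim\eta^2$. If $A=\sum_qc_q\Pi_q$ has unit norm, then $|c_q|\le1$ because each $c_q$ is an eigenvalue of $A$. So $Q(A)\lesssim\eta^2$.

{\em Lower bound.} Let $\|A\|_F=1$ and $\delta=Q(A)^{1/2}+\eta$. By \eqref{eq:cs} and Lemma~\ref{lem:tools}(iii), $\ip{\nabla p_{qj}}{Av_{q'i}}=O_*(\delta)$. Multiply by $J_qJ_{q'}$, use \eqref{eq:approx}, and cancel $B_{qj}$ and $B_{q'}$. This gives $\nu_{qj}^TA_{qq'}\xi_{q'i}=O_*(\delta)$. Using $[\xi_1\cdots\xi_d]H=J\,Dg$ and cancelling $J_{q'}$, we get $\nu_{qj}^TA_{qq'}Dg_{q'}=O_*(\delta)$. Now \eqref{eq:dist} gives $\dist(A,\cA)\lesssim\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:cae}}

Here $\plog$ stands for $(\log(n/\eta))^C$. The $kd$ singular values of $Df$ lie in $[1/C,C]$, so $\|\Theta_z\|_F^2=kd$.

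{\em A map with small loss.} We first construct an encoder for each block $g$. For $z^*\in\cI$, the map $z\mapsto Dg(z^*)^+g(z)$ has identity derivative at $z^*$. It therefore has a bounded holomorphic inverse on a ball of constant radius. By the lower Lipschitz bound, this gives a left inverse of $g$ on a ball of constant radius around $g(z^*)$. Cover $g(\cI)$ by at most $C$ such balls. Glue the local inverses with a partition of unity whose $j$-th derivatives are at most $C^{j+1}(j!)^2$. We obtain a map $E_q:\R^{r_q}\to\R^d$ with derivative bounds of the same form and with $E_q\circ g_q={\rm id}$ on $\cI$.

The Chebyshev coefficients of $E_q$ on $[-\kappa,\kappa]^{r_q}$ decay like $\exp(-\sqrt j/C)$ in the degree $j$. Those of $g_q$ on a cube slightly larger than $\cI$ decay geometrically. Hence there are polynomials $\tilde E_q$ and $\tilde g_q$ of degree $\plog$ that approximate these maps within $\eta^2$, together with their first two derivatives. Put
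\[
 \tilde f(z)=\sum_qU_q\tilde g_q(z_q),\qquad \tilde E(x)=\big(\tilde E_q(W_qx)\big)_{q\le k},\qquad \tilde N=\big(I-c\,D\tilde f\,D\tilde f^{\,T}\big)^l,
\]
where $c>0$ is a small constant and $l=\lceil C\log(1/\eta)\rceil$. Define
\[
 R^\circ(x)=x-\tilde N(\tilde E(x))\,\big(x-\tilde f(\tilde E(x))\big).
\]
At $x=f(z)$ we have $\tilde E(x)=z+O_*(\eta^2)$ and $D\tilde E=O_*(1)$. The last factor is thus $O_*(\eta^2)$, and its Jacobian is $I-Df\,D\tilde E+O_*(\eta^2)$. The matrix $\tilde N(\tilde E(x))$ equals $I-\Theta_z+O_*(l\eta^2)$, and its derivatives are $O_*(l)$. Since $(I-\Theta_z)Df=0$, we get
\[
 R^\circ(x)=x+O_*(\eta^2),\qquad DR^\circ(x)=\Theta_z+O_*(l\eta^2).
\]
The degree of $R^\circ$ is $\plog$, and $|R^\circ|\le\exp(\plog)$. Choosing $t$ and $\lambda$ accordingly gives $\cL(R^\circ)\le kd+\eta$.

{\em Maps with small loss.} Suppose that $\cL(R)\le kd+2\eta$. Then $|R|\le\exp(\plog)$. Let $h(z)$ be a coordinate of $R(f(z))-f(z)$, so that $\E h(Z)^2\lesssim\eta^2$. Replace $f$ by a polynomial approximation of accuracy $\exp(-\plog)$. This gives a polynomial $\bar h$ of degree $\Delta=\plog$ that is within $\eta$ of $h$, together with its first derivatives.

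Fix a latent coordinate, with derivative $\partial$. On each line in that direction, $\bar h$ has at most $\Delta$ monotone pieces. So the set where $|\bar h|\le\eta^{1/2}$ and $|\partial\bar h|\ge\eta^{1/4}$ meets the line in length at most $2\Delta\eta^{1/4}$. By (A1), this set has probability $\lesssim\Delta\eta^{1/4}\lesssim\eta^{1/5}$. By Chebyshev's inequality, $|\bar h|>\eta^{1/2}$ has probability $\lesssim\eta$.

Take a union bound over all coordinates. Outside an event of probability $\lesssim\eta^{1/5}$, we have $(DR-I)Df=O_*(\eta^{1/4})$, and hence $\ip{DR}{\Theta_Z}=kd+O_*(\eta^{1/4})$. By Cauchy--Schwarz, the exceptional event contributes $O_*(\eta^{1/10})$ to $\E\ip{DR}{\Theta_Z}$. Therefore
\[
 \E\|DR-\Theta_Z\|_F^2=\E\|DR\|_F^2-2\,\E\ip{DR}{\Theta_Z}+kd\lesssim\eta^{1/10}.
\]
This proves the theorem. \qed

\subsection{Proof of Theorems~\ref{thm:poly} and \ref{thm:analytic}}

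Take $\eta=(\eps/n\kappa)^C$ with $C$ large.

{\em Moments.} By (A4), each monomial in $Y$ of degree at most $T$ has variance at most $(2\kappa T)^{2T}$. Centered moments are polynomials in the raw moments. By Chebyshev's inequality and a union bound, $(n\kappa T)^{O(T)}/(\eps\tau^2)$ samples estimate all centered moment tensors of $Y$ within $\tau$, with probability $1-\eps/2$. Lemma~\ref{lem:rigid} gives $\sigma\gtrsim1$. So by Theorem~\ref{thm:complete}, $\hP$ and the $\hM_j$ have error at most $(n\kappa)^{CT}\tau$. For noiseless data this holds without completion.

{\em The form $\hQ$ for polynomial blocks.} In the monomial basis, $\sum_\alpha p_\alpha\otimes p_\alpha$ is the inverse of the matrix of $a$, and likewise for $b$. Both matrices are at least $\lambda I$. Thus $Q$ is obtained from $P$ and the moments by sums, a bounded number of products, and two inversions whose results have norm at most $\eta^{-2t}$. Taking $\tau=\eta^{C}$ gives $\|\hQ-Q\|\le\eta^2$.

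By Theorem~\ref{thm:form} and the min-max principle, $\hQ$ has $k$ eigenvalues that are $O_*(\eta^2)$, and all others are $\gtrsim1$. So $\dim\widehat\cA=k$. Every unit $A\in\widehat\cA$ has $Q(A)\lesssim\eta^2$, and hence $\dist(A,\cA)\lesssim\eta$.

{\em The form $\hQ$ for analytic blocks.} Choose $\tau=\exp(-\plog)$ so that the estimated loss differs from $\cL(R)$ by at most $\lambda\eta(1+|R|^2)/(10n)$ for every $R$. Its minimizer $R$ then has $\cL(R)\le kd+2\eta$. Decreasing $\tau$ further gives $\|\hQ-Q_R\|\le\eta$. For an orthogonal projector $\Theta$ we have $\tr(A^T(I-\Theta)A\Theta)=\|(I-\Theta)A\Theta\|_F^2$. So Theorem~\ref{thm:cae} and Cauchy--Schwarz give $\|Q_R-Q_*\|\lesssim\eta^{1/20}$. Now apply Theorem~\ref{thm:structure} and the Davis--Kahan theorem.

In both cases, the orthogonal projectors onto $\widehat\cA$ and $\cA$ differ by $O_*(\eta^{1/20})$.

{\em Splitting.} Let $A=\sum_qc_q\Pi_q$ be the projection onto $\cA$ of the Gaussian matrix in step 6. Put $c_0=0$ and $\Pi_0=I-P$. The covariance of $(c_1,\dots,c_k)$ is the inverse of the Gram matrix of the $\Pi_q$, and that Gram matrix has trace at most $n\kappa^2$. So each difference $c_q-c_{q'}$ is Gaussian with variance at least $1/(n\kappa^2)$. With probability $1-\eps/2$, the numbers $c_0,\dots,c_k$ are $\gamma$-separated and $\delta\equiv\|\hA-A\|\lesssim\eta^{1/20}/\eps$.

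The resolvent $(A-\omega I)^{-1}=\sum_{q\ge0}\Pi_q/(c_q-\omega)$ has norm $\lesssim1/\min_q|c_q-\omega|$. Hence every eigenvalue of $\hA$ is within $O_*(\delta)$ of some $c_q$, and this distance is below $\gamma/6$ by our choice of $\eta$. Integrate the resolvent identity over the circle of radius $\gamma/2$ around $c_q$. The spectral projector $\hPi_q$ of $\hA$ for that disc satisfies $\|\hPi_q-\Pi_q\|\lesssim\delta/\gamma$, and so $\|\hPi_q-\Pi_q\|\le\eps$. In particular it has rank $r_q$, and it is real because the disc is symmetric under conjugation. These are exactly the projectors returned in step 8.

All linear systems, eigenproblems and the semidefinite program have size $n^{O(T)}$, and it suffices to solve them to accuracy $\tau^{C}$. This gives the running time. \qed

\subsection{Proof of Corollaries~\ref{cor:ext} and \ref{cor:ae}}

We have $\Pi_q(f(z)-f(z'))=f_q(z_q)-f_q(z_q')$ and $\|f(z)-f(z')\|\le2k\kappa$, which gives the extrapolation bound. Two models with the same law of $Y$ induce the same output distribution when the algorithm is run with a common $\kappa$. Letting $\eps\to0$ shows that their projectors agree.

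For Corollary~\ref{cor:ae}, let $\delta=\eps/(4k)$, and run Algorithm~\ref{alg:main} with accuracy $(\eps/n\kappa)^C$. Fix one sample $x^\circ=f(z^\circ)$. For every $z$, the vector $\hPi_q(f(z)-x^\circ)$ is within $\delta$ of both $\Pi_q(f(z)-x^\circ)$ and $\hPi_q(f_q(z_q)-f_q(z^\circ_q))$. The last expression is a polynomial map of degree $\ell$ into the $r_q$-dimensional range of $\hPi_q$. It is described by at most $C$ coefficients of size $O_*(1)$.

Choose grids of polynomial size for these coefficients and for $\cI$, so that rounding changes values by at most $\delta$. For a candidate $\hat f_q$ from the first grid, let $\hat z_q(x)$ minimize $\|\hat f_q(z)-\hPi_q(x-x^\circ)\|$ over the second. Say that the candidate fits $x$ if the minimum is at most $2\delta$. The rounded true map fits every sample.

Select any candidate that fits polynomially many fresh samples. By a union bound over candidates and blocks, with probability $1-\eps/2$ each selected candidate fits a new sample with probability at least $1-\eps/k$. When all of them fit, $\hat f=x^\circ+\sum_q\hat f_q$ has reconstruction error at most $3k\delta\le\eps$. \qed

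\subsection{Proof of Proposition~\ref{prop:hard}}

Write the circuit with NAND gates of bounded fan-out. For bits, $c={\rm NAND}(a,b)$ holds exactly when $a+b+2c-s=2$ for some bit $s$, which is then unique. Collect all wires and slack bits on input $w$ into a vector $b(w)\in\{0,1\}^k$. Since $F$ is injective, $b(w)$ is the only Boolean solution of a system
\[
 Gb=(2,\dots,2,F(w)),
\]
where $G$ is an integer matrix whose rows and columns have bounded norm and whose columns are nonzero.

Let $w$ be uniform, let $u$ be uniform on $[0,1]^k$, and put $Z=b(w)+u-\mathbf 1$. With probability $1/k$, replace $Z$ by a uniform point of the cube. Then $Z$ has full support, and its conditional densities are at most $1$. Define
\[
 f(z)=\Big(\,(\cos2\pi z_q,\ \sin2\pi z_q)_{q\le k},\ \ Gz,\ \ k^{-4}\sum_q3^{-q}z_q\Big).
\]
Compose $f$ with the isometry that repeats every coordinate $k$ times and divides by $\sqrt k$, so that $\mu\le1/k$. Add Gaussian noise of standard deviation $k^{-3}$ to each coordinate.

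Each block is a helix whose pitch is bounded above and below, which gives (a). The trigonometric coordinates make the first and second derivatives independent everywhere. If $f(z)=f(z')$, then $z-z'\in\{-2,\dots,2\}^k$, and the last coordinate forces $z=z'$. This gives (b). With probability $1-o(1)$, the trigonometric coordinates of $Y$ determine each $u_q$ within $k^{-2}$. Rounding then reveals $Gb(w)$, which determines $b(w)$. This gives (c).

Given $F(w)$, sample $u$. Every coordinate of $f(b(w)+u-\mathbf 1)$ except the last can be computed from $F(w)$ and $u$. Set the last to zero, apply the isometry, and add the noise. The joint law of the latent vector and this observation is within $O(1/k)$ of the model in total variation. Given $u_q$, the two possible values of $f_q(Z_q)$ are at distance at least $1$. Estimates within $1/4$ therefore reveal $b(w)$, which contains $w$. \qed

\end{document}
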